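# Rate-Optimal Prespecified Regressions for Multivariate Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately weighted least squares with $N$ regressors on each side can estimate the treatment effect at a boundary point of a sharp regression discontinuity design with $d$ running variables. The regressors and the nonnegative kernel may be any functions of the running variables that are fixed before the data are seen. For random samples, bounded outcomes, a flat boundary or a corner, and mean functions with $s\ge2$ bounded derivatives, we find the best worst-case convergence exponent for every $N$, $s$ and $d$. If the density is only known to be continuous and bounded above and below, the minimax rate requires as many regressors as the full local polynomial of degree $s-1$. If the density also has $s$ bounded derivatives, a well-conditioned regression on a convex window requires exactly $s$, and for every $N$ a polynomial in one *parabolic distance* has the best rate among such regressions. Without the conditioning and convexity restrictions, the exact rate for a smooth density at a flat boundary is $\max\{n^{-s/(2s+d)},n^{-2N/(d+5)}\}$.

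## 1 Introduction

In a multivariate regression discontinuity (RD) design, several scores jointly determine treatment. A scholarship, for instance, may require both a high test score and a low household income. The effect at a point of the resulting boundary is usually estimated by running one weighted regression on each side.

Researchers disagree about which regression to run. The *distance* approach regresses the outcome on the distance from the point (Keele and Titiunik, 2015). Sawada, Ishihara, Kurisu and Matsuda (2024) show that univariate bandwidth selectors have the wrong rate for this approach, and they recommend a local-linear regression on all scores. Cattaneo, Titiunik and Yu (2025c) survey the many specifications in applied work. A full polynomial of high degree attains the minimax rate, but it has many coefficients, and high degrees are discouraged even with one score (Gelman and Imbens, 2019).

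These comparisons concern particular regressions. They do not tell us whether another distance, kernel or list of regressors would do better.

In this study, we optimize over all three at once. We fix only the number $N$ of regressors, and we require nonnegative weights and a specification that does not depend on the data. In the model of Section 2.1, we obtain the best worst-case exponent for every $N$. The answer depends on what is known about the density of the scores.

Consider two scores and a flat boundary. When the density is only known to be continuous and bounded above and below, no linear regression on any scalar index has a worst-case exponent above $2/7$. No regression with three regressors improves on the exponent $1/3$ of the bivariate local-linear estimator. In this model, the recommendation of Sawada et al. holds against every possible distance.

The ranking reverses when the density and the mean functions have four bounded derivatives. Let $y$ be the coordinate across the boundary and $x$ the coordinate along it. A univariate local-linear regression on $|y|+x^2$ converges at the rate $n^{-4/11}$, which is faster than the usual bivariate rate $n^{-1/3}$. This is the best rate among well-conditioned regressions with two regressors and a convex window. An ill-conditioned regression with two regressors attains the minimax rate $n^{-2/5}$.

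We contribute to the literature on optimal local smoothing. Stone (1980) gives the best rate over all estimators. Cheng, Fan and Marron (1997) optimize the kernel for given polynomial regressors. Fan (1992) shows that a local slope removes the dependence of the leading bias on the density. We quantify this exchange between regressors and density smoothness for arbitrary specifications. Our main tool converts changes of the density into changes of the weights within one sample. It uses the determinant structure of least squares that also underlies volume sampling (Dereziński and Warmuth, 2018), and it needs no moment or continuity condition on the specification.

Bias-aware procedures (Armstrong and Kolesár, 2018; Imbens and Wager, 2019) optimize their weights after observing the scores. They lie outside the class studied here.

The closest work is by Cattaneo, Titiunik and Yu (2025a,b). For distances equivalent to the Euclidean one, they relate the bias to the geometry of the boundary. They also prove a uniform lower bound of order $n^{-1/4}$ for isotropic distance-based estimators over rectifiable boundaries. Our bounds hold at one point of a flat boundary or corner and cover every choice of distance. At interior points, Okuno and Shimodaira (2020) and Cao et al. (2021) reduce bias by regressing on even powers of the radius. The parabolic distance carries their idea to a boundary. To our knowledge, the lower bounds over all specifications and the resulting optimal rates are new.

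Section 2 gives the model, the basic lower bound and the main theorems. Section 3 evaluates the rates in examples, and Section 4 concludes. The appendices contain the remaining proofs.

## 2 Methods

### 2.1 Set up and identification

We observe $n$ independent copies of $(Y,R)$, with $Y\in[0,1]$ and $R\in[-1,1]^d$. Write $z=(x,y)\in\mathbb R^{d-k}\times\mathbb R^k$, where $1\le k\le d$. The treatment region is
$$\mathcal T=\{z\in[-1,1]^d:\ y_1\ge0,\dots,y_k\ge0\}.$$
The origin is a point of a flat boundary if $k=1$ and a corner if $k\ge2$.

Let $m_+$ and $m_-$ be the conditional means of the treated and untreated potential outcomes. Then $E[Y|R=z]$ equals $m_+(z)$ on $\mathcal T$ and $m_-(z)$ elsewhere. Continuity identifies the target $\theta=m_+(0)-m_-(0)$.

Fix an integer $s\ge2$ and a constant $C_0\ge1$. For $g\in C^s([-1,1]^d)$, put $\|g\|_s=\max_{|\alpha|\le s}\sup|\partial^\alpha g|$.

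**Assumption 2.1.** $\|m_\pm\|_s\le C_0$, and $R$ has a continuous density $f$ with $1/2\le 2^df\le2$.

**Assumption 2.2.** $\|f\|_s\le C_0$.

Let $\mathcal P_{\rm cont}$ contain the distributions satisfying Assumption 2.1, and let $\mathcal P_{\rm sm}$ contain those satisfying both assumptions.

A *specification* for one side consists of a measurable kernel $K\ge0$, a measurable vector $\phi$ of at most $N$ regressors, and a vector $a$ of the same length. They may depend on $n$ and on the model constants, but not on the data. Write $K_i=K(R_i)$ and $\phi_i=\phi(R_i)$. Summing over that side, define
$$S=\sum_iK_i\phi_i\phi_i',\qquad b=\sum_iK_i\phi_iY_i,\qquad \hat m=a'S^{-1}b,$$
with $\hat m=0$ if $S$ is singular. A *regression estimator* is $\hat\theta=\hat m_+-\hat m_-$, with a separate specification on each side.

A specification is *regular* if there is a convex window $W$ in its side, of volume $|W|>0$, such that
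$$0\le K\le 1_W,\qquad |\phi|\le1\text{ on }W,\qquad \int K\phi\phi'\succeq \Lambda^{-1}|W|\,I. \tag{2.1}$$
Here $\Lambda$ is any fixed, sufficiently large constant. After rescaling, the usual local polynomials on boxes and half-balls are regular. We call $\hat\theta$ regular if its treated-side specification is regular.

Put $\langle u\rangle=\min\{1,|u|\}$. The *risk* of $\hat\theta$ over $\mathcal P$ is
$$\sup_{P\in\mathcal P}\big(E_P\langle\hat\theta-\theta\rangle^2\big)^{1/2}.$$
Lower bounds on this risk also hold for the ordinary root mean squared error. Upper bounds hold for that error after clipping $\hat\theta$ to $[-1,1]$. Let $\mathcal R_N(\mathcal P)$ be the infimum of the risk over all regression estimators, and $\mathcal R_N^{\rm reg}(\mathcal P)$ the infimum over regular ones.

Rate statements hold for all sufficiently large $n$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,k,s,N,C_0,\Lambda$ unless stated otherwise. We write $u\wedge v=\min\{u,v\}$.

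### 2.2 Limits of Regression Estimators

In all lower bounds we set the control outcomes to zero, so that $\hat\theta=\hat m_+=:\hat m$ and $\theta=m_+(0)$. The bounds decrease in $N$, so we may assume exactly $N$ regressors.

Let $\mu$ be a measure on $\mathcal T\times[0,1]$ with mass at most one. A *$\mu$-sample* consists of $n$ independent trials. Each trial produces an observation according to $\mu$, and no observation with the remaining probability. The treated observations under any $P$ form such a sample. Let $S[p]$, $b[p]$ and $\hat m[p]$ be the quantities obtained by replacing $K_i$ with $K_ip_i$.

We use the following consequence of hypercontractivity (O'Donnell, 2014, Chapter 10). If $V$ is a polynomial of degree at most $N$ in independent Bernoulli variables with means in $[1/4,3/4]$, then $EV^4\le C(EV^2)^2$. The Paley–Zygmund inequality then gives
$$E\langle V\rangle\ge c\,\big\langle (EV^2)^{1/2}\big\rangle\ge c\,\langle EV\rangle. \tag{2.2}$$

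**Proposition 2.1 (Reweighting).** Let $p_i=p(R_i,Y_i)$ for a measurable function $p$ with values in $[1/4,3/4]$. For every specification and every real $\theta$,
$$E_\mu\langle\hat m[p]-\theta\rangle\lesssim E_{p\mu}\langle\hat m-\theta\rangle.$$

*Proof.* Given a $\mu$-sample, draw independent $\xi_i\sim\text{Bernoulli}(p_i)$. The observations with $\xi_i=1$ form a $p\mu$-sample, whose estimate is $\hat m[\xi]$. If $S$ is singular, then $\hat m[p]=\hat m[\xi]=0$. Suppose that $S$ is nonsingular.

For any nonnegative weights $\xi$, the vector $b[\xi]$ lies in the range of $S[\xi]$. Hence, even when $S[\xi]$ is singular,
$$\det\begin{pmatrix}S[\xi]&b[\xi]\\ a'&\theta\end{pmatrix}=\det S[\xi]\,(\theta-\hat m[\xi]). \tag{2.3}$$
Each $\xi_i$ enters the matrix through a term of rank at most one. The determinant is therefore affine in each $\xi_i$ and has total degree at most $N$. Its conditional expectation is its value at $\xi=p$.

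Let $V$ be this determinant divided by $\det S$. Since $S[\xi]\preceq S$ and $S[p]\succeq S/4$,
$$|V|\le|\hat m[\xi]-\theta|,\qquad |E[V\mid\text{sample}]|\ge4^{-N}|\hat m[p]-\theta|.$$
Apply (2.2) conditionally on the sample and take expectations. ∎

Define the *parabolic distance* and two associated quantities by
$$\rho(z)=|x|^2+\sum_{j=1}^k|y_j|,\qquad \kappa=\frac{d+k}2,\qquad\lambda=n^{-1/(2+\kappa)}.$$
For $t\le1$, the set $\{z\in\mathcal T:\rho(z)\le t\}$ has volume $v_0t^\kappa$, where $v_0>0$ is a constant. We say that $\mu$ has the *reference design* if its marginal on $\mathcal T$ has constant density $2^{1-d}$.

**Proposition 2.2.** Suppose that a regression estimator has risk $\varepsilon$ over $\mathcal P_{\rm sm}$. Put $\tilde\rho=\max\{\rho,\lambda\}$ and $G=\sum_i\tilde\rho(R_i)K_i\phi_i\phi_i'$. Under the reference design,
$$E\,\frac{\det G}{\det S}\lesssim\varepsilon,$$
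where the ratio is set to one if $S$ is singular. In particular, $\varepsilon\gtrsim\lambda^N$.

*Proof.* The polynomial $\rho_0=|x|^2+\sum_jy_j$ equals $\rho$ on $\mathcal T$. Choose a smooth $\chi$ supported in the interior of the control region, with $\int\chi=\int_{[-1,1]^d}\rho_0$. Let $P_t$ have binary outcomes and
$$f=2^{-d}\{1+t(\rho_0-\chi)\},\qquad m_+=\frac1{2(1+t\rho_0)}.$$
For a small constant $t_0>0$ and $0\le t\le t_0$, we have $P_t\in\mathcal P_{\rm sm}$ and $\theta=1/2$. On $\mathcal T$, the joint density is $2^{-d}/2$ at $Y=1$ and $2^{-d}(1/2+t\rho)$ at $Y=0$.

Replace $\rho$ by $\tilde\rho$ in this joint density and call the resulting measure $\mu_t$. A trial produces no treated observation with probability at least $1/4$ under $P_t$. The chi-squared divergence of one $\mu_t$-trial from one $P_t$-trial is thus at most
$$C\int_{\mathcal T}(\tilde\rho-\rho)^2\lesssim\lambda^{2+\kappa}=1/n.$$
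The likelihood ratio for $n$ trials has a bounded second moment. By Cauchy–Schwarz, $E_{\mu_t}\langle\hat m-1/2\rangle\lesssim\varepsilon$.

Let $\mu$ have the reference design and outcomes that are fair coin flips. Then $\mu_t=p_t\mu$, where $p_t=1/2+t\tilde\rho(R)(1-Y)$ lies in $[1/2,3/4]$ for small $t_0$. Proposition 2.1 gives
$$E_\mu\langle\hat m[p_t]-1/2\rangle\lesssim\varepsilon. \tag{2.4}$$
At $t=0$, this shows that $S$ is singular with probability $O(\varepsilon)$.

Suppose that $S$ is nonsingular, and put $G_0=\sum_i(1-Y_i)\tilde\rho(R_i)K_i\phi_i\phi_i'$. Then $\hat m[p_t]=a'(S+2tG_0)^{-1}b$, so
$$\det(S+2tG_0)\,\big(\tfrac12-\hat m[p_t]\big)=\tfrac12\det(S+2tG_0)-a'\operatorname{adj}(S+2tG_0)\,b.$$
The last term has degree at most $N-1$ in $t$. The coefficient of $t^N$ is therefore $2^{N-1}\det G_0$. Take the $N$th difference at $t=jt_0/N$, $j=0,\dots,N$. Because $0\preceq G_0\preceq CS$,
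$$\frac{\det G_0}{\det S}\lesssim\sum_{j=0}^N\langle\hat m[p_{jt_0/N}]-1/2\rangle.$$
Finally, $\det G_0$ is affine in each $Y_i$, so its expectation given the scores is $2^{-N}\det G$. The first claim follows from (2.4), and the second from $G\succeq\lambda S$. ∎

This proof uses the risk at only $N+1$ infinitely smooth distributions, none of which depends on $n$.

### 2.3 Optimal Estimators

Given bandwidths $h_1$ and $h_2$, define the scalar running variable
$$Z=\frac{|x|^2}{h_1^2}+\frac{\sum_j|y_j|}{h_2}.$$
On each side, regress $Y$ on $(1,Z,\dots,Z^{N-1})$ with the triangular weight $(1-Z)_+$. On the control side, use only observations with all $y_j<0$, which is no restriction when $k=1$. The *parabolic estimator* is the difference of the two intercepts.

**Theorem 2.1 (Smooth density).** Let $N\ge1$.

(a) We have
$$\mathcal R_N^{\rm reg}(\mathcal P_{\rm sm})\asymp n^{-1/(2+\nu_N)},\qquad \nu_N=\frac{k}{s\wedge N}+\frac{d-k}{s\wedge 2N}.$$
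Writing $\varepsilon$ for this rate, the parabolic estimator attains it with $h_1=\varepsilon^{1/(s\wedge2N)}$ and $h_2=\varepsilon^{1/(s\wedge N)}$.

(b) We have
$$\mathcal R_N(\mathcal P_{\rm sm})\asymp\max\big\{n^{-s/(2s+d)},\ n^{-2N/(d+k+4)}\big\}.$$

The regression that attains (b) includes an intercept. For $N=2$ it is a univariate local-linear regression on a positive index, with weights that depend only on that index. It is very ill-conditioned, and its purpose is to show that Proposition 2.2 is sharp.

Without Assumption 2.2, the rate is given by a lattice-point problem. Define
$$I(\gamma)=\{\alpha\in\mathbb Z_{\ge0}^d:\gamma'\alpha<1\},\qquad
\tau_N=\min\Big\{\sum_{j=1}^d\gamma_j:\ \gamma\in[1/s,1]^d,\ \#I(\gamma)\le N\Big\}.$$
The constraint set is compact and contains $(1,\dots,1)$, so the minimum exists.

**Theorem 2.2 (Continuous density).** For every $N\ge1$ and $\delta\in(0,1)$, there is $c_\delta>0$ such that
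$$c_\delta\,n^{-1/(2+\tau_N-\delta)}\le\mathcal R_N(\mathcal P_{\rm cont})\le\mathcal R_N^{\rm reg}(\mathcal P_{\rm cont})\le Cn^{-1/(2+\tau_N)}.$$
If $s=2$, the lower bound also holds with $\delta=0$. For a minimizing $\gamma$, the upper bound is attained by regressing on the monomials $z^\alpha$, $\alpha\in I(\gamma)$, over a box with sides $n^{-\gamma_j/(2+\tau_N)}$.

The parabolic estimator also supports conventional inference. Set $h_1=\sqrt h$ and $h_2=h$. With $\phi(t)=(1,t,\dots,t^{N-1})'$, define
$$\Gamma=\int_0^1(1-t)\phi\phi'\,t^{\kappa-1}dt,\quad
\Psi=\int_0^1(1-t)^2\phi\phi'\,t^{\kappa-1}dt,\quad
\vartheta=\int_0^1(1-t)\phi\,t^{N+\kappa-1}dt.$$

**Theorem 2.3 (Asymptotic normality).** Fix $P\in\mathcal P_{\rm sm}$ with $s\ge2N$. Suppose that the conditional variance of $Y$ has limits $\sigma_\pm^2>0$ at the origin from the two sides. On the orthant used for each side,
$$E[Y\mid\rho(R)=t]=\sum_{j=0}^Nq_{\pm,j}t^j+o(t^N)$$
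for some coefficients $q_{\pm,j}$. If $nh^\kappa\to\infty$ and $nh^{\kappa+2N}=O(1)$, the parabolic estimator satisfies
$$\sqrt{nh^\kappa}\,\big\{\hat\theta-\theta-h^N(q_{+,N}-q_{-,N})\,e_1'\Gamma^{-1}\vartheta\big\}
\xrightarrow{d}\mathcal N\Big(0,\ \frac{\sigma_+^2+\sigma_-^2}{\kappa v_0f(0)}\,e_1'\Gamma^{-1}\Psi\Gamma^{-1}e_1\Big).$$
If $Z^N$ is added as a regressor at the same bandwidth, the heteroskedasticity-robust $t$-statistic for $\theta$ is asymptotically standard normal.

The last statement is the robust bias correction of Calonico, Cattaneo and Titiunik (2014), applied to the parabolic distance.

## 3 Numerical Illustration

The entries below are evaluations of Theorems 2.1 and 2.2. Table 1 gives the number of regressors needed for the rate $n^{-s/(2s+d)}$, which is minimax over both classes.

**Table 1: Smallest number of regressors per side that attains the minimax rate.**

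| Density | Specifications | General case | $d=2,\ k=1,\ s=2$ | $d=3,\ k=1,\ s=4$ |
|---|---|---|---|---|
| Continuous | Regular or all | $\binom{d+s-1}{d}$ | 3 | 20 |
| Smooth | Regular | $s$ | 2 | 4 |
| Smooth | All | $\big\lceil \frac{s(d+k+4)}{4s+2d}\big\rceil$ | 2 | 2 |

The first row holds because $\tau_N=d/s$ exactly when $\gamma=(1/s,\dots,1/s)$ is feasible. For $s=2$, the multivariate local-linear estimator therefore has the fewest regressors among regression estimators that are minimax over $\mathcal P_{\rm cont}$. By the last row, two regressors suffice for every $s$ when the density is smooth, the boundary is flat and $d\le3$.

**Table 2: Best convergence exponent for $d=2$, $k=1$ and $s=4$.**

| Density | Specifications | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N=10$ |
|---|---|---|---|---|---|---|
| Continuous | Regular or all | 1/4 | 2/7 | 1/3 | 1/3 | 2/5 |
| Smooth | Regular | 2/7 | 4/11 | 12/31 | 2/5 | 2/5 |
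| Smooth | All | 2/7 | 2/5 | 2/5 | 2/5 | 2/5 |

The entry $4/11$ belongs to the local-linear regression on $|y|+x^2$ with $h\asymp n^{-2/11}$. Its window has length of order $\sqrt h$ along the boundary. The average of $x^2$ on a level set of the distance is proportional to the distance, so the fitted slope absorbs the leading curvature along the boundary.

## 4 Conclusion

We have determined the best worst-case exponents of prespecified weighted regressions at a flat boundary or corner. With only a continuous density bounded above and below, no choice of kernel or regressors attains the minimax rate with fewer coefficients than the full local polynomial. With a smooth density, a polynomial in one scalar running variable is rate-optimal among regular specifications of each size.

Several limits should be kept in mind. First, the lower bounds concern separate regressions on the two sides, with nonnegative weights chosen in advance. They do not cover data-driven tuning. Second, Theorem 2.2 is a worst-case statement over densities with no common modulus of continuity, and for $s\ge3$ it leaves a possible factor $n^{o(1)}$ undetermined. Third, the improvement over $n^{-1/3}$ in Table 2 relies on more than two derivatives. Finally, we have not studied optimal constants, bandwidth selection or finite-sample performance.

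## Appendix A The smooth density case

When proving a lower bound, we may assume that the risk $\varepsilon$ is below the claimed rate. In particular, it is at most a negative power of $n$. Write $B_r=[-r,r]^d$. Fix a smooth function $\zeta$ supported in $B_1$, with $0\le\zeta\le1$ and $\zeta(0)=1$.

### A.1 Two standard lemmas

**Lemma A.1.** Suppose that an estimator uses treated outcomes only in $W$ and has risk at most $\varepsilon$ over $\mathcal P_{\rm sm}$, where $\varepsilon>0$ is small. Then $n\varepsilon^2|W\cap B_r|\gtrsim1$ for $r=C\varepsilon^{1/s}$. In particular, every estimator has risk at least $cn^{-s/(2s+d)}$.

*Proof.* Take a uniform density and binary treated outcomes with mean either $1/2$ or $1/2+8\varepsilon\zeta(z/r)$. Both distributions lie in $\mathcal P_{\rm sm}$ if $C$ is large. Comparing the estimate with $1/2+4\varepsilon$ gives a test whose two error probabilities are at most $1/16$. By Pinsker's inequality, the Kullback–Leibler divergence of the data used is bounded below. That divergence is at most $Cn\varepsilon^2|W\cap B_r|$. Take $W=\mathcal T$ for the last claim. ∎

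**Lemma A.2.** Under Assumption 2.1, consider a regular specification on either side, with mean function $m$, volume $v=|W|$ and $|a|\le C$. Suppose that some $\beta$ satisfies
$$|\beta|\le C,\qquad a'\beta=m(0),\qquad\Big|\int K\phi\,(m-\phi'\beta)f\Big|\le C\varepsilon v.$$
Then $E\langle\hat m-m(0)\rangle^2\lesssim\varepsilon^2+(nv)^{-1}$.

*Proof.* We have $ES\succeq cnvI$ and $E\|S-ES\|^2\lesssim nv$. Thus $S\succeq cnvI/2$ except with probability $O((nv)^{-1})$. On this event,
$$\hat m-m(0)=a'S^{-1}\sum_iK_i\phi_i(Y_i-\phi_i'\beta). \tag{A.1}$$
The sum has mean $O(nv\varepsilon)$ and variance $O(nv)$. ∎

### A.2 Proof of Theorem 2.1(a)

**(Step 1: lower bound.)** Consider a regular estimator with risk $\varepsilon$ and treated window $W$ of volume $v$. Lemma A.1 gives $nv\gtrsim\varepsilon^{-2}\to\infty$.

Choose $t_*$ so that $A=\{z\in W:\rho(z)\le t_*\}$ has volume $v/(2\Lambda)$. By (2.1), $\int_{W\setminus A}K\phi\phi'\succeq vI/(2\Lambda)$. Under the reference design, Chebyshev's inequality shows that $G\succeq ct_*nvI$ and $S\preceq CnvI$ with probability at least $1/2$. Proposition 2.2 yields $t_*^N\lesssim\varepsilon$.

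The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_W|g|\le(4d\,|W|/|A|)^q\sup_A|g|$$
for a polynomial $g$ of degree $q$, a convex body $W$ and a measurable $A\subset W$. Since $\rho$ is a polynomial of degree at most two on $\mathcal T$, we obtain $\sup_W\rho\lesssim\varepsilon^{1/N}$. On $W\cap B_r$, therefore,
$$y_j\lesssim\varepsilon^{1/(s\wedge N)},\qquad |x|\lesssim\varepsilon^{1/(s\wedge2N)}.$$
Lemma A.1 now gives $n\varepsilon^{2+\nu_N}\gtrsim1$.

**(Step 2: upper bound.)** Take $\varepsilon,h_1,h_2$ as in the theorem. We consider the treated side, since the other is its mirror image. The window $\{Z\le1\}$ is convex and has volume $v_0\varepsilon^{\nu_N}$.

For a uniform point in this window, $Z$ has density $\kappa t^{\kappa-1}$ on $[0,1]$. The specification is thus regular after dividing the regressors by $\sqrt N$. By scaling, $Z$ is independent of
$$(\omega_1,\omega_2)=\big(x/(h_1\sqrt Z),\ y/(h_2Z)\big).$$
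The law of this pair is invariant under $\omega_1\mapsto-\omega_1$.

For $\|g\|_s\le C$, let $\bar g(t)=Eg(h_1\sqrt t\,\omega_1,h_2t\,\omega_2)$. Expand $g$ at zero to degree $s-1$. The remainder is $O(\varepsilon)$ because $h_1,h_2\le\varepsilon^{1/s}$.

A monomial of degree $i$ in $x$ and $l$ in $y$ contributes zero if $i$ is odd. Otherwise it contributes a bounded multiple of $h_1^ih_2^lt^j$, where $j=i/2+l$ is an integer and $h_1^ih_2^l\le\varepsilon^{j/N}$. Hence, uniformly on $[0,1]$,
$$\bar g(t)=Q_g(\varepsilon^{1/N}t)+O(\varepsilon),$$
where $Q_g$ has degree below $N$, bounded coefficients and constant term $g(0)$.

Let $Q$ be the Taylor polynomial of degree $N-1$ of $Q_{fm_+}/Q_f$ at zero. Its coefficients are bounded because $f(0)\ge c$, and $Q(0)=m_+(0)$. Moreover,
$$\overline{fm_+}(t)-Q(\varepsilon^{1/N}t)\bar f(t)=O(\varepsilon).$$
The kernel and regressors depend only on $Z$. Lemma A.2 therefore applies with $\phi'\beta=Q(\varepsilon^{1/N}Z)$, and $n\varepsilon^{\nu_N}=\varepsilon^{-2}$. ∎

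### A.3 Proof of Theorem 2.1(b)

Proposition 2.2 and Lemma A.1 give the lower bound. For the upper bound, we build a regression whose normal equations carry out repeated bias correction, in the spirit of boosting (Di Marzio and Taylor, 2008). We describe the treated side, write $m=m_+$, and use the mirror image on the control side.

Put $r=n^{-1/(2s+d)}$ and $\varepsilon=r^s$, so that $\varepsilon\le\lambda\le r$.

**(Step 1: component estimates.)** Define the disjoint sets
$$A_j=\{z\in\mathcal T:(j-1)\lambda/N<\rho(z)\le j\lambda/N\}\quad(1\le j\le N),$$
$$D_j=[jr,(j+1)r)^d\quad(2\le j\le N).$$
Let $L_j$ be the polynomial of degree below $s$ on $D_j$, extended by zero, such that $\int L_jg=g(0)$ for all polynomials $g$ of degree below $s$. Scaling gives $|L_j|\lesssim r^{-d}$. Set
$$\hat f_j=\frac{\sum_i1_{A_j}(R_i)}{n|A_j|},\quad
\hat g=\frac{\sum_i1_{A_1}(R_i)Y_i}{n|A_1|},\quad
F_j=\frac1n\sum_iL_j(R_i),\quad
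H_j=\frac1n\sum_iL_j(R_i)Y_i.$$

The sets $A_j$ are symmetric in $x$. Also, $n|A_j|\asymp\lambda^{-2}$ and $nr^d=\varepsilon^{-2}$. Taylor's theorem and Rosenthal's inequality give, in every fixed $L^q$ norm,
$$\hat f_j-f(0),\ \ \hat g-f(0)m(0)=O(\lambda),\qquad F_j-f(0),\ \ H_j-f(0)m(0)=O(\varepsilon).$$
Let $\Omega$ be the event that all these errors are at most $2^{-d-2}$ in absolute value. Taking $q$ large gives $P(\Omega^c)=O(\varepsilon^2)$.

**(Step 2: recursion.)** On $\Omega$, put $u_1=\hat g/\hat f_1$ and
$$u_j=u_{j-1}+(H_j-F_ju_{j-1})/\hat f_j\qquad(2\le j\le N).$$
Then
$$u_j-m(0)=\frac{\hat f_j-F_j}{\hat f_j}\{u_{j-1}-m(0)\}+\frac{H_j-m(0)F_j}{\hat f_j}.$$
By induction and Hölder's inequality, $\{u_N-m(0)\}1_\Omega$ has $L^2$ norm $O(\lambda^N+\varepsilon)$.

**(Step 3: the regression.)** Let $M=n^3$ and $a=(1,\dots,1)'$. Set $K=0$ outside the following sets.

| Set | $\phi$ | $K$ |
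|---|---|---|
| $A_1$ | $e_1$ | $M^{-2}/\lvert A_1\rvert$ |
| $A_j$, $j\ge2$ | $e_1-Me_j$ | $M^{-2j-2}/\lvert A_j\rvert$ |
| $D_j$, $j\ge2$ | $e_1+\dots+e_{j-1}+M^{-1}L_je_j$ | $M^{-2j+1}$ |

Multiply the $j$th normal equation by $M^{2j}/n$. On $\Omega$, its coefficients and right-hand side differ by $O(1/n)$ from those of
$$\hat f_1\beta_1=\hat g,\qquad F_j(\beta_1+\dots+\beta_{j-1})+\hat f_j\beta_j=H_j\quad(j\ge2). \tag{A.2}$$
To see this for $j\ge2$, note that the omitted coefficients are $O(1/M)$ from $A_j$, $O(r^{-2d}/M)$ from $D_j$, and $O(1/M)$ from each $D_l$ with $l>j$. For $j=1$, all sets other than $A_1$ contribute $O(1/M)$. Finally, $r^{-2d}\le n^2$.

The system (A.2) is triangular, with bounded entries and a diagonal bounded away from zero. Its solution satisfies $\beta_1+\dots+\beta_j=u_j$. Thus, on $\Omega$, the matrix $S$ is nonsingular and $\hat m=u_N+O(1/n)$. This proves the bound.

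Since $\phi_1=1$, the estimate is the intercept in a regression on $(1,1-\phi_2,\dots,1-\phi_N)$. For $N=2$, the index $1-\phi_2$ is positive on the three sets, and its ranges there are disjoint apart from the null set where $L_2$ vanishes. Give the index one further value off these sets. Then it determines $K$ almost everywhere. ∎

### A.4 Proof of Theorem 2.3

Repeat the expansion in Section A.2 with $h_1=h_2=1$, to degree $2N$ and with a Peano remainder. Both $\overline{fm_\pm}(t)$ and $\bar f(t)$ are polynomials of degree $N$ up to $o(t^N)$. Their ratio is the conditional mean, which gives the stated expansion with $q_{\pm,0}=m_\pm(0)$.

Put $c_f=\kappa v_0f(0)$. On each orthant, $\rho(R)$ has subdensity $\{c_f+o(1)\}t^{\kappa-1}$ as $t\to0$. Hence $S/(nh^\kappa)\to c_f\Gamma$ in probability.

Use (A.1) with $\beta=(q_{\pm,j}h^j)_{j<N}$. Its sum has bounded summands, mean $nh^{\kappa+N}\{c_fq_{\pm,N}\vartheta+o(1)\}$, and variance $nh^\kappa\{c_f\sigma_\pm^2\Psi+o(1)\}$. The covariance between the two sides is $O(nh^{2\kappa})$. Lyapunov's and Slutsky's theorems give the limit.

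When $Z^N$ is included, append $q_{\pm,N}h^N$ to $\beta$. The mean becomes $o(nh^{\kappa+N})$, so the limit has no bias term. The fitted values converge in probability to $m_\pm(0)$, uniformly on the window. The sandwich variance estimator is therefore consistent. ∎

## Appendix B The continuous density case

Let $\Pi$ be the space of real polynomials of degree below $s$, with the monomials as an orthonormal basis. We show that an accurate regression must fit every member of $\Pi$ closely where it places weight. We then bound the volume of a set on which $N$ regressors can do this.

### B.1 A partition lemma

An unfavorable density must be chosen before sampling, whereas the signs of the residuals are random. The next lemma shows that boundedly many fixed sets suffice to follow those signs. Its normalization is a regularized version of the scatter equation of Maronna (1976).

**Lemma B.1.** For each integer $M\ge1$ and $\delta\in(0,1)$, there is $J=J(M,\delta)$ with the following property. For every $n$, measurable $v:\mathcal T\to\mathbb R^M$ and $\eta>0$, there is a nonrandom partition $\mathcal T_1,\dots,\mathcal T_J$ of $\mathcal T$ such that, with probability at least $1-\delta$ under the reference design,
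$$\sum_i|u'v(R_i)|\le2\sum_{j=1}^J\Big|\sum_{R_i\in\mathcal T_j}u'v(R_i)\Big|+\eta|u|\qquad\text{for all }u\in\mathbb R^M.$$

*Proof.* Let $\mu$ denote the design measure. Setting $v=0$ where $|v|$ is sufficiently large changes the sampled values with probability at most $\delta/4$. We may thus assume that $v$ is bounded.

Put $D=16M/\delta$ and $\eta_0=2\eta^2/D$. Let $F(t)=t$ for $t\le1$ and $F(t)=1+\log t$ for $t>1$. Over matrices with $\det A>0$, the function
$$D\log\det A-n\int F(|Av|)\,d\mu-\tfrac12\eta_0\operatorname{tr}(AA')$$
has a maximizer, since it tends to $-\infty$ as $\det A\to0$ or $\|A\|\to\infty$. At a maximizer, write $\xi=1\wedge|Av|$ and $\omega=Av/|Av|$, with $\omega=0$ when $v=0$. Differentiating along $(I+tB)A$ for every matrix $B$ gives
$$n\int\xi\,\omega\omega'\,d\mu+\eta_0AA'=DI.$$
Taking traces yields $n\int\xi\,d\mu\le MD$. By the Chebyshev and Markov inequalities, with probability at least $1-\delta/2$,
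$$\sum_i\xi_i\omega_i\omega_i'+\eta_0AA'\succeq\tfrac12DI,\qquad\sum_i\xi_i\le4MD/\delta. \tag{B.1}$$

The set $\{|Av|>1\}$ has measure at most $MD/n$. Split it into $\lceil2M^2D^2/\delta\rceil$ cells of equal measure. With probability at least $1-\delta/4$, none contains two observations. Let $\{v=0\}$ be another cell. Split the remaining set according to $\omega$, using a partition of the sphere into sets of diameter at most $1/D$. The number of cells depends only on $M$ and $\delta$.

Write $u=A'\tilde u$ and $X=\sum_i|u'v(R_i)|$. The first part of (B.1) gives $\frac12D|\tilde u|^2\le|\tilde u|X+\eta_0|u|^2$, and hence
$$|\tilde u|\le2(X+\eta|u|)/D.$$
In a cell where the sampled values of $u'v$ have one sign, their absolute values add to the absolute value of their sum. Any other cell is one of the spherical cells, and there $|\tilde u'\omega_i|\le|\tilde u|/D$. Such cells contribute at most
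$$\frac{|\tilde u|}D\sum_i\xi_i\le\frac D4|\tilde u|\le\frac{X+\eta|u|}2$$
to $X$. Rearranging proves the claim. ∎

### B.2 A volume bound

For a subspace $U\subset\Pi$, let $G_U$ be the vector that lists an orthonormal basis of $U$ and all monomials of degree $s$. Put
$$E_U(\varepsilon)=\{z\in[-1,1]^d:|G_U(z)|\le\varepsilon\}.$$

**Lemma B.2.** For every $\delta>0$, uniformly over subspaces $U$ of codimension at most $N$ and $\varepsilon\in(0,1)$,
$$|E_U(\varepsilon)|\le C_\delta\,\varepsilon^{\tau_N-\delta}.$$
If $s=2$, this also holds with $\delta=0$.

We use two published results.

*Stability of integrals* (Demailly and Kollár, 2001, Main Theorem 0.2, applied to $\log|G|$). Let vectors $G_l$ of polynomials on $\mathbb C^d$, of fixed length and bounded degree, converge coefficientwise to $G\not\equiv0$. Suppose that $|G|^{-2t'}$ is integrable near a compact set, and let $0<t<t'$. Then $|G_l|^{-2t}\to|G|^{-2t}$ in $L^1$ on a neighborhood of that set.

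*The Yomdin–Gromov lemma* (Pila and Wilkie, 2006; Burguet, 2008). Let $E\subset[-1,1]^d$ have positive volume and be defined by finitely many polynomial inequalities. For every $q$, the set $E$ is the union of the images of at most $C$ maps $(0,1)^d\to E$ of class $C^q$, whose derivatives through order $q$ are bounded by one. The constant depends only on $d$, $q$, and the number and degrees of the inequalities.

The passage to leading monomials in Step 1 is a standard device in the study of log canonical thresholds; see de Fernex, Ein and Mustață (2004).

*Proof.* It suffices to consider small $\varepsilon$.

**(Step 1: integrability.)** We show that $|G_U|^{-2t}$ is locally integrable on $\mathbb C^d$ for every $0<t<\tau_N$. Only the origin matters, because $|G_U(z)|\ge\max_j|z_j|^s$.

Choose positive integers $w_1,\dots,w_d$ so that the weights $w'\alpha$, $|\alpha|\le s$, are distinct. Gaussian elimination gives a basis $(g_l)$ of $U$ whose lowest-weight terms are distinct monomials $z^{\alpha_l}$. Let $G_*$ list these monomials and all monomials of degree $s$. At most $N$ monomials of degree below $s$ are missing from the list.

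Write $|z_j|=e^{-u_j}$ with $u_j\ge0$, and let $u_*$ be the minimum of $u'\alpha$ over the listed monomials. If $u_*>0$, put $\gamma_j=1\wedge(u_j/u_*)$. Then $\gamma_j\ge1/s$, since $z_j^s$ is listed. Every $\alpha\in I(\gamma)$ has $|\alpha|<s$ and $u'\alpha<u_*$, so it is missing from the list. Hence $\#I(\gamma)\le N$ and $\sum_ju_j\ge\tau_Nu_*$. This last inequality also holds when $u_*=0$. On the unit polydisc, therefore,
$$|G_*(z)|\ge e^{-u_*}\ge\prod_j|z_j|^{1/\tau_N}.$$
Thus $|G_*|^{-2t}$ is integrable near zero for every $t<\tau_N$.

As $\eta\to0$, the polynomials $\eta^{-w'\alpha_l}g_l(\eta^{w_1}z_1,\dots,\eta^{w_d}z_d)$ converge to $z^{\alpha_l}$. Append the monomials of degree $s$. By stability, the resulting vector has the required integrability for small $\eta>0$. It differs from $G_U$ by invertible linear changes of the variables and of the components, which proves the claim.

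**(Step 2: complex volume.)** The orthonormal bases of subspaces of a given dimension form a compact set. By stability and Step 1, the integrals of $|G_U|^{-2t}$ over the unit ball of $\mathbb C^d$ are bounded uniformly in $U$. Markov's inequality gives, for small $\varepsilon$,
$$\operatorname{vol}_{2d}\{z\in\mathbb C^d:|G_U(z)|\le\varepsilon\}\le C_t\,\varepsilon^{2t}. \tag{B.2}$$

**(Step 3: real volume.)** Fix $q\ge2$. Constants in this step may depend on $q$ and $t$. Suppose that $E=E_U(\varepsilon)$ has positive volume. By the Yomdin–Gromov lemma and the area formula, one of its parametrizing maps $\sigma$ satisfies $|\det\nabla\sigma(u_0)|\ge c|E|$ at some point $u_0$.

Let $\tilde\sigma$ be the Taylor polynomial of $\sigma$ at $u_0$ of degree $q-1$, and put $\eta=\varepsilon^{1/q}$. Take a cube of side $\eta$ in $(0,1)^d$ that contains $u_0$. On this cube, $|\sigma-\tilde\sigma|\le C\varepsilon$, so $|G_U\circ\tilde\sigma|\le C\varepsilon$. All norms on polynomials of bounded degree are equivalent. After rescaling, the same bound therefore holds, with a larger constant, on the complex polydisc $\Delta$ of radius $\eta$ about $u_0$.

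By Bézout's theorem, almost every point has at most $q^d$ preimages under $\tilde\sigma$. The area formula and the sub-mean-value inequality give
$$\operatorname{vol}_{2d}\tilde\sigma(\Delta)\ge q^{-d}\int_\Delta|\det\nabla\tilde\sigma|^2\ge c\,\eta^{2d}|E|^2.$$
Together with (B.2), this yields $|E|\le C\varepsilon^{t-d/q}$. Choose $t$ close to $\tau_N$ and $q$ large.

**(Step 4: $s=2$.)** Here $I(\gamma)$ consists of $0$ and those $e_j$ with $\gamma_j<1$. Thus $\tau_N=(d+l)/2$, where $l=(d+1-N)_+\le\dim U$.

The set $E$ lies within $C\sqrt\varepsilon$ of zero. If it is nonempty and $\varepsilon$ is small, every $g\in U$ of unit norm has $|g(0)|\le C\sqrt\varepsilon$, and so $|\nabla g|\ge1/2$. These gradients span a space of dimension at least $l$. The set $E$ has width $O(\varepsilon)$ in each direction of that space. Hence $|E|\lesssim\varepsilon^l\varepsilon^{(d-l)/2}=\varepsilon^{\tau_N}$. ∎

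### B.3 Proof of Theorem 2.2

**(Step 1: upper bound.)** Let $\varepsilon=n^{-1/(2+\tau_N)}$ and $h_j=\varepsilon^{\gamma_j}$ for a minimizing $\gamma$. Use the uniform kernel on $\prod_j[0,h_j]$ and the regressors $z^\alpha/(\sqrt N\,h^\alpha)$, $\alpha\in I(\gamma)$. Use the mirror image on the control side. This specification is regular.

Every omitted Taylor term is $O(\varepsilon)$ on the box, and so is the remainder of order $s$. Lemma A.2 applies with $v=\varepsilon^{\tau_N}$.

**(Step 2: weights.)** For the lower bound, take any regression estimator with risk $\varepsilon$ over $\mathcal P_{\rm cont}$. Work under the reference design. Write $\hat m=\sum_iw_iY_i$, where $w_i=K_ia'S^{-1}\phi_i$, or $w_i=0$ if $S$ is singular. Below, "with high probability" means with probability above any prescribed constant less than one, after enlarging $C$.

Proposition 2.1 with $p=1/2$ gives $E\langle\hat m-m_+(0)\rangle\lesssim\varepsilon$ for every admissible outcome law. Apply this to fair coin flips, and use (2.2) conditionally on the scores. With high probability,
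$$\sum_iw_i^2\le C\varepsilon^2. \tag{B.3}$$

Next apply it to the noiseless outcomes $1/2$ and $1/2+C_1\varepsilon\zeta(R/r)$, where $r=C(C_1\varepsilon)^{1/s}$. Subtracting gives $C_1\varepsilon\,|\sum_iw_i\zeta(R_i/r)-1|\le C\varepsilon$ with high probability, and $C$ does not depend on $C_1$. For a large constant $C_1$, therefore,
$$\sum_{R_i\in B_r}|w_i|\ge1/2. \tag{B.4}$$
In particular, $S$ is nonsingular on this event.

**(Step 3: residuals.)** For $g\in\Pi$, define
$$\hat\beta_g=S^{-1}\sum_iK_i\phi_ig(R_i),\qquad \hat e_i(g)=g(R_i)-\phi_i'\hat\beta_g,$$
with $\hat\beta_g=0$ if $S$ is singular. We show that, with high probability,
$$\sum_i|w_i|\,|\hat e_i(g)|\le C\varepsilon\|g\|\qquad\text{for all }g\in\Pi. \tag{B.5}$$
By linearity it suffices to treat each monomial $g$.

Fix a measurable $\psi:\mathcal T\to[-1,1]$, and put $p_t=(1+t\psi)/2$ for $0\le t\le1/2$. Multiplying the reference design by $p_t$ gives the density $2^{-d}(1+t\psi)$ on $\mathcal T$. Complete it to a probability density by a constant on the control side. Its values lie in $[2^{-d-1},3\cdot2^{-d-1}]$, so it is an $L^1$ limit of densities allowed by Assumption 2.1. The loss is bounded and $n$ is fixed, so the risk bound $\varepsilon$ extends to this density.

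Take noiseless outcomes $Y=m(R)$, with $m=1/2$ or $m=1/2+cg$ for a small constant $c$. Proposition 2.1 gives $E\langle\hat m[p_t]-m(0)\rangle\lesssim\varepsilon$.

When $S$ is nonsingular, put
$$D(t)=\frac{\det S[p_t]}{\det S[p_0]},\qquad Q(t)=D(t)\{\hat m[p_t]-m(0)\}.$$
By (2.3), both are polynomials of degree at most $N$. Moreover, $D(0)=1$ and $D$ is bounded on $[0,1/2]$, so $D'(0)$ is bounded. Differentiating the normal equations gives
$$\sum_iw_i\hat e_i(m)\psi(R_i)=\frac{d}{dt}\hat m[p_t]\Big|_{t=0}=Q'(0)-D'(0)Q(0).$$
By interpolation at $t_j=j/(2N)$, the right side is at most $C\sum_{j=0}^N|\hat m[p_{t_j}]-m(0)|$ in absolute value. Subtracting the two choices of $m$ yields
$$E\Big\langle\sum_iw_i\hat e_i(g)\psi(R_i)\Big\rangle\lesssim\varepsilon, \tag{B.6}$$
uniformly in $\psi$.

Now $w_i\hat e_i(g)=\hat u'v(R_i)$, where the nonrandom vector $v$ lists the $N+N^2$ entries of $K\phi g$ and $K\phi\phi'$, and $\hat u$ is a random vector. Choose $\eta>0$ so small that $\eta|\hat u|\le\varepsilon$ with high probability. Apply Lemma B.1, and then apply (B.6) to the indicator of each cell. Markov's inequality proves (B.5).

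**(Step 4: counting.)** Let $U=\{g\in\Pi:\hat\beta_g=0\}$. This random subspace has codimension at most $N$, and $\hat e_i(g)=g(R_i)$ for $g\in U$.

Apply (B.5) to an orthonormal basis of $U$. For a large constant $C_2$, the observations at which some basis element exceeds $C_2\varepsilon$ in absolute value have total absolute weight at most $1/4$. On $B_r$, the monomials of degree $s$ are $O(\varepsilon)$. By (B.4), the set $E=E_U(C\varepsilon)$ therefore carries absolute weight at least $1/4$. Cauchy–Schwarz and (B.3) give
$$\#\{i:R_i\in E\}\gtrsim\varepsilon^{-2}.$$

Sublevel sets of polynomials of degree at most $2s$ form a Vapnik–Chervonenkis class. The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5.1) gives, with high probability and simultaneously for all such sets,
$$\#\{i:R_i\in E\}\le Cn|E|+C\log n.$$
All these events hold together with positive probability. Since $\varepsilon$ is at most a negative power of $n$, the logarithm is negligible, and $n\varepsilon^2|E_U(C\varepsilon)|\gtrsim1$ for some $U$ of codimension at most $N$. Lemma B.2 now gives $n\varepsilon^{2+\tau_N-\delta}\ge c_\delta$, with $\delta=0$ allowed when $s=2$. ∎
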